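\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Est}{\mathrm{Est}}

\title{Constant-Space Bandits Made Simple}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liau, Price, Song and Yang showed that a stochastic bandit can be played in $O(1)$ words of
space with regret
\[
O\Big(\sum_{i:\Delta_i>0}\frac{1}{\Delta_i}\log\frac{2\Delta_i}{\Delta}\,\log T\Big),
\]
where $\Delta_i$ is the gap of arm $i$ and $\Delta$ is the least positive gap. Their argument
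needs a unique best arm. In that setting we derive the bound from a single two-sided inequality,
for an algorithm that carries one number from round to round. A second short argument allows
ties for the best arm and also removes the factor $\log(2\Delta_i/\Delta)$. Constant space
therefore suffices for the regret bound of UCB, contrary to a conjecture of the same authors.
\end{abstract}

\section{Introduction}

This paper is about playing a multi-armed bandit with almost no memory. A player faces $K$ arms
for $T$ steps, and may not know $T$. In each step the player pulls one arm and collects its
reward. In the stochastic model, arm $i$ yields independent rewards in $[0,1]$ with an unknown
mean $\mu_i$. A pull of arm $i$ loses $\Delta_i=\mu_*-\mu_i$ against the largest mean $\mu_*$,
and the expected total loss is the \emph{regret}.

The UCB algorithm \citep{ACF02} has regret $O(\sum_{i:\Delta_i>0}\Delta_i^{-1}\log T)$, but it
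keeps statistics for every arm. \citet{LPSY18} came within a logarithmic factor of this bound in
$O(1)$ words. Their algorithm scans the arms in rounds of increasing precision. It caps the
pulls of each arm, drops an arm early if it falls below the previous round's winner, and commits
to the winner once it is separated from the runner-up. The analysis consists of an induction on
three simultaneous invariants, a lemma for the stopping test, and a lemma for early dropping. We
show that the caps, the precision schedule, the stopping test and the commit phase can all be
left out, and most of the analysis goes with them.

\paragraph{Our techniques.}
Keep a target $\theta$, initially $1$. In each round, play every arm in turn until it is
confidently below $\theta$. The precision at which this happens reveals $\theta-\mu_i$ up to a
constant factor. At the end of the round, subtract the \emph{second smallest} of these
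precisions from $\theta$. The target then approaches the second largest mean geometrically from
above, so it eventually drops below $\mu_*$. The next time the algorithm reaches the best arm,
it never leaves. The inequality that compares the precision with $\theta-\mu_i$ bounds both the
cost of a round and the movement of the target, and it leads to the main theorem of
\citet{LPSY18}.

\begin{theorem}\label{thm:main}
There is an algorithm that is not given $T$, uses $O(1)$ words of space, and on every stochastic
bandit instance and for every $T\ge2$ has regret
\[
O\Big(\sum_{i:\Delta_i>0}\frac{1}{\Delta_i}\log\frac{2\Delta_i}{\Delta}\,\log T\Big),
\qquad\text{where }\Delta=\min_{i:\Delta_i>0}\Delta_i .
\]
\end{theorem}

The original statement has $\log(\Delta_i/\Delta)$. This must be read as at least a positive
constant, since otherwise the bound is zero for two arms.

The argument just sketched applies when the best arm is unique, as does the original proof. The
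statement also admits ties, but on such instances the original algorithm can exceed the bound
(Appendix~\ref{app:ties}). We cover every instance with a second algorithm, whose analysis takes
two lemmas and gives a stronger conclusion.

\begin{theorem}\label{thm:opt}
In Theorem~\ref{thm:main}, with any number of best arms, the regret bound can be replaced by
\[
O\Big(\sum_{i:\Delta_i>0}\frac{\log T}{\Delta_i}\Big).
\]
\end{theorem}

Theorem~\ref{thm:opt} contains both regret bounds of \citet{LPSY18}. It also disproves their
conjecture that constant space forces an extra factor of
$\log(\Delta_i/\Delta)/\log\log(\Delta_i/\Delta)$. The only outside result in our proofs is
Hoeffding's inequality.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the model.
For known $T$, Section~\ref{sec:simple} treats a unique best arm and Section~\ref{sec:improved}
treats all instances. These two sections are independent of each other.
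Section~\ref{sec:unknown} removes the knowledge of $T$.

\section{Related Works}\label{sec:related}

\citet{LR85} proved the asymptotic lower bound for stochastic bandits. For Bernoulli arms with
means bounded away from $0$ and $1$ it has order $\sum_{i:\Delta_i>0}\Delta_i^{-1}\log T$, which
\citet{ACF02} attain at every finite horizon. Our reduction from unknown to known $T$ is that of
\citet{AO10}, also used by \citet{LPSY18}.

Playing an arm until it falls confidently below a target is a known idea. \citet{LPSY18} begin
from the observation that it works when $\mu_*$ is given, and \citet{CH18} use a rule of this
kind for infinitely many arms. What Section~\ref{sec:simple} adds is the rule for moving the
target.

Later work on regret with small memory is mainly concerned with other trade-offs. \citet{CK20}
prove gap-free bounds in terms of the number of stored arms, with an algorithm that also has no
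separate exploration phase. \citet{AKP22} trade regret, both worst-case and gap-dependent,
against the number of passes over the arms. \citet{HLZH26} trade memory against the number of
batches. We know of no earlier constant-space algorithm with the guarantee of
Theorem~\ref{thm:opt}.

Section~\ref{sec:improved} combines two existing devices. The first is to test arms against a
lower bound on $\mu_*$ with a budget that grows from pass to pass \citep{LPSY18,AKP22}. The
second is to sample only the winner of a group of arms more heavily. This comes from the
streaming tournaments for best arm identification of \citet{AW20} and \citet{MPK21}. Our part is
to run the tests at low confidence, and to charge the regret of each winner to its group.

\section{Preliminary}\label{sec:prelim}

\paragraph{Notations}
We write $[K]=\{1,\dots,K\}$, and $\log$ is in base $2$. All constants hidden by $O(\cdot)$ are
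absolute. As in \citet{LPSY18}, a word has $O(\log(KT))$ bits, and a reward or a sum of at most
$T$ rewards occupies $O(1)$ words.

\subsection{Problem Formulations}

\begin{definition}
A \emph{stochastic bandit instance} consists of $K$ distributions on $[0,1]$ with means
$\mu_1,\dots,\mu_K$. Each pull of arm $i$ returns an independent draw from the $i$-th
distribution. If an algorithm pulls arm $i$ a total of $n_i$ times in the first $T$ steps, its
\emph{(pseudo) regret} is $\sum_{i\in[K]}\Delta_i\,\E[n_i]$.
\end{definition}

We fix one best arm and call it $*$. We assume that some gap is positive, as otherwise the
regret is zero. Then $\sum_{i:\Delta_i>0}1/\Delta_i\ge1$, so our bounds absorb additive
constants. Algorithms are cut off after $T$ pulls, although the analysis may let them run on.

\subsection{Concentration Inequalities}

Let $w\in\{1,\frac12,\frac14,\dots\}$ and let $c$ be a positive integer. The call $\Est(i,w,c)$
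makes $c/w^2$ new pulls of arm $i$ and returns their average. We call this an \emph{estimate of
precision $w$}, and say that it is \emph{accurate} if it is within $w$ of $\mu_i$.

\begin{fact}[\citealp{H63}]\label{fact:hoeffding}
Conditioned on everything before the call, $\Est(i,w,c)$ is inaccurate with probability at most
$2e^{-2c}$.
\end{fact}

Halving $w$ multiplies the number of pulls by $4$. So a sequence of estimates with the same $c$,
whose precisions halve down to $w$, takes at most $\frac43c/w^2$ pulls.

\section{FallingTarget with known $T$}\label{sec:simple}

\begin{theorem}\label{thm:simple}
Suppose that $T\ge2$ is known and the best arm is unique. Then Algorithm~\ref{alg:simple} uses
$O(1)$ words and has regret
$O\big(\sum_{i:\Delta_i>0}\Delta_i^{-1}\log(2\Delta_i/\Delta)\log T\big)$.
\end{theorem}

\begin{algorithm}[ht]
\caption{\textsc{FallingTarget}$(K,T)$ (Theorem~\ref{thm:simple})}\label{alg:simple}
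\begin{algorithmic}[1]
\State $L\gets\lceil\ln T\rceil$, \ $\theta\gets1$
\For{rounds $r=1,2,\dots$}
  \For{$i=1,\dots,K$}
    \State Try $w=1,\frac12,\frac14,\dots$ until $\Est(i,w,L)\le\theta-3w$, and call the last
    value $w_i$
  \EndFor
  \State Decrease $\theta$ by the second smallest of $w_1,\dots,w_K$, counted with multiplicity
\EndFor
\end{algorithmic}
\end{algorithm}

Within a round, only the two smallest $w_i$ seen so far are stored. The target $\theta$ is a
dyadic number with $O(\log T)$ bits, because a finished estimate has $1/w^2\le T$. So the
algorithm uses $O(1)$ words. The regret bound comes from the following lemma.

\begin{lemma}\label{lem:sandwich}
Suppose that all estimates finished by time $T$ are accurate. Fix a round and let
$d_i=\theta-\mu_i$. Every estimate of arm $i$ begun in this round has $w>d_i/8$. If the
algorithm leaves arm $i$, then
\[
d_i/8<w_i\le d_i/2 .
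\]
\end{lemma}

\begin{proof}
For $w=1$ the lower bound holds because $d_i\le1$. For $w<1$, the preceding estimate had
precision $2w$ and exceeded $\theta-6w$, so $\mu_i+2w>\theta-6w$. The last estimate is at most
$\theta-3w_i$, so $\mu_i-w_i\le\theta-3w_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
By Fact~\ref{fact:hoeffding}, the first $T$ estimates are all accurate except with probability
at most $2Te^{-2L}\le2/T$. The exception adds at most $2$ to the regret, so assume that they are
accurate.

Let $x_r=\theta-(\mu_*-\Delta)$ be the second smallest $d_i$ in round $r$. Then $x_1\ge\Delta$.
If round $r$ is completed, Lemma~\ref{lem:sandwich} applies to every arm. For the best arm it
gives $d_*>0$, that is, $x_r>\Delta$. For all arms together it places the second smallest $w_i$
between $x_r/8$ and $x_r/2$. Therefore
\begin{equation}\label{eq:contract}
\Delta/2\le x_r/2\le x_{r+1}\le\tfrac78\,x_r .
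\end{equation}

Fix $i\ne*$. In every round that is begun we have
$d_i=x_r+\Delta_i-\Delta\ge\max\{x_r,\Delta_i/2\}$. By the lemma, arm $i$ gets at most
$\frac43L(8/d_i)^2\le86L/d_i^2$ pulls in that round. By \eqref{eq:contract}, the terms $1/x_r^2$
with $x_r\ge\Delta_i/2$ grow geometrically and sum to at most $5\cdot4/\Delta_i^2$, and at most
$1+\log_{8/7}(\Delta_i/\Delta)$ rounds have $x_r<\Delta_i/2$. Hence
\[
n_i\le\sum_r\frac{86L}{\max\{x_r,\Delta_i/2\}^2}
\le\frac{344L}{\Delta_i^2}\Big(6+\log_{8/7}\frac{\Delta_i}{\Delta}\Big).
\]
Multiplying by $\Delta_i$ and summing over $i$ finishes the proof.
\end{proof}

\section{Improved Algorithm for All Instances}\label{sec:improved}

When two arms share the largest mean, the rounds do not come to an end. We therefore make each
round so cheap that we can afford all of them.

\begin{theorem}\label{thm:improved}
Suppose that $T\ge2$ is known. On every instance, Algorithm~\ref{alg:improved} uses $O(1)$ words
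and has regret $O\big(\sum_{i:\Delta_i>0}\Delta_i^{-1}\log T\big)$.
\end{theorem}

Let $m\ge1$ be the least integer such that $B=4^m$ satisfies $B^B\ge T$, and put
\[
\lambda=5m,\qquad \eps_r=2^{-mr},\qquad N_r=\lambda/\eps_r^2=\lambda B^r .
\]
Either $m=1$ or, by minimality, $B(m-1)<2\log T$. In both cases $Bm\le4\log T$. Also
$e^{10}>4^7$. Thus
\begin{equation}\label{eq:params}
B\lambda\le20\log T,\qquad e^{-2\lambda}\le B^{-7}.
\end{equation}
There will be $2B$ rounds, and rejecting arm $i$ will take $O(\lambda/\Delta_i^2)$ expected
pulls per round. The threshold $\theta$ is now a lower bound on $\mu_*$. Raising it safely takes
an estimate $B$ times as long as the others, so we make only one such estimate for each group of
$B$ surviving arms.

\begin{algorithm}[ht]
\caption{\textsc{GroupWinners}$(K,T)$ (Theorem~\ref{thm:improved})}\label{alg:improved}
\begin{algorithmic}[1]
\State $\theta\gets0$, and start with an empty group
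\For{rounds $r=1,\dots,2B$}
  \For{$i=1,\dots,K$}
    \State \textbf{Screen:} for $w=\frac12,\frac14,\dots,\eps_r$, reject $i$ as soon as
    $\Est(i,w,\lambda)<\theta-w$
    \State \textbf{Score:} if $i$ was not rejected, add it to the group with score
    $\Est(i,\eps_r,\lambda)$
    \If{the group has $B$ members, or $i=K$ and the group is nonempty}
      \State Let $a$ be a member with the highest score
      \State \textbf{Confirm:} $\theta\gets\max\{\theta,\ \Est(a,\eps_r,B\lambda)-\eps_r\}$, and
      start a new empty group
    \EndIf
  \EndFor
\EndFor
\State Pull arm $1$ in any steps that remain\label{line:last}
\end{algorithmic}
\end{algorithm}

A group is stored as its size, its highest score and the arm with that score. By
\eqref{eq:params}, the precisions and pull counters have $O(\log T)$ bits, so the algorithm uses
$O(1)$ words. Call a group \emph{full} if it reaches $B$ members. Note that $\theta$ never
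decreases, and that all members of a group are screened against the same $\theta$. In the two
lemmas below we let all $2B$ rounds finish, even if this takes more than $T$ pulls.

\begin{definition}
A round is \emph{good for arm $i$} if the screening estimates of $i$ are accurate and, in case
$i$ joins a group, so are all scores and the confirmation of that group.
\end{definition}

\begin{lemma}\label{lem:good}
For every round $r$ the following hold.
\begin{enumerate}
\item Conditioned on the earlier rounds, round $r$ is good for any fixed arm with probability at
least $1-B^{-3}$.
\item If round $r$ is good for $*$, then $\theta\ge\mu_*-4\eps_r$ at its end. Moreover, a group
of this round that is not full either contains $*$ or is screened against
$\theta\ge\mu_*-4\eps_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Scores affect no pull until their group is closed, so we may imagine drawing them at that
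moment. Then we know whether an estimate belongs to the definition before it is drawn. At most
$mr+B+1\le B^3$ estimates belong to it, and each is inaccurate with probability at most
$2e^{-2\lambda}\le B^{-6}$.

2. A group that is not full is closed only after all arms have been screened. So both claims are
clear if $\theta>\mu_*$ when $*$ is screened. Otherwise $*$ survives and joins a group. The
winner of that group has mean at least $\mu_*-2\eps_r$, and from its confirmation onward
$\theta\ge\mu_*-4\eps_r$.
\end{proof}

Call a confirmation of arm $a$ \emph{paid} if its group is full and every member $j$ has
$\Delta_j\ge\Delta_a/2$. The regret $BN_r\Delta_a$ of a paid confirmation is at most twice the
regret $\sum_jN_r\Delta_j$ of scoring its group. It remains to count the other pulls.

\begin{lemma}\label{lem:pulls}
Let $\Delta_i>0$. In the $2B$ rounds, the expected number of pulls of arm $i$ outside paid
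confirmations is $O(B\lambda/\Delta_i^2)$.
\end{lemma}

\begin{proof}
Let $s\ge1$ be the least integer with $\eps_s\le\Delta_i/8$. Then
$N_s=B\lambda/\eps_{s-1}^2\le64B\lambda/\Delta_i^2$. In round $r$, arm $i$ gets at most
$(\frac43+1+B)N_r\le2N_{r+1}$ pulls, so the rounds before $s$ contribute at most $3N_s$. Call a
round $r\ge s$ \emph{high} if $i$ is screened against $\theta\ge\mu_*-\Delta_i/2$, and
\emph{low} otherwise.

\emph{High rounds.} Let $v$ be the power of $2$ in $(\Delta_i/16,\Delta_i/8]$, so that
$v\ge\eps_r$. An accurate screening estimate with $w\le v$ is at most $\mu_i+w<\theta-w$, and it
rejects $i$. Hence $i$ survives exactly $k$ screening estimates with $w\le v$ with probability
at most $B^{-6k}$. It then gets at most $\frac43\lambda/v^2$ pulls in the round if $k=0$. If
$k\ge1$ it gets at most $(\frac43\cdot4^k+(1+B)4^{k-1})\lambda/v^2\le B4^k\lambda/v^2$ pulls,
including any score and confirmation. The expectation is at most $2\lambda/v^2$ per round, and
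so $O(B\lambda/\Delta_i^2)$ in total.

\emph{Low rounds after $s$.} If round $s+k$ is low, then by Lemma~\ref{lem:good} none of the
rounds $s,\dots,s+k-1$ was good for $*$. This has probability at most $B^{-3k}$. These rounds
therefore contribute at most $\sum_{k\ge1}B^{-3k}\cdot2B^{k+1}N_s\le N_s$.

\emph{Round $s$, if low.} Screening and scoring take at most $3N_s$ pulls. Suppose that the
round is good for both $i$ and $*$, and that $i$ wins its group. Every member $j$ then has
$\Delta_j\ge\Delta_i-2\eps_s\ge\Delta_i/2$, so $*$ is not a member. The group was screened
against $\theta<\mu_*-4\eps_s$, so it is full by Lemma~\ref{lem:good}. The confirmation is
therefore paid. It follows that an unpaid confirmation contributes at most
$2B^{-3}\cdot BN_s\le N_s$ in expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:improved}]
Each score belongs to one group, so paid confirmations at most triple the regret of the other
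pulls. By Lemma~\ref{lem:pulls} and \eqref{eq:params}, the $2B$ rounds have the claimed regret.

Now suppose that Line~\ref{line:last} is reached within the horizon. If the first $T$
confirmations are accurate, then $\theta\le\mu_*$ throughout. In that case no round $r>B$ is
good for $*$, since $*$ would be scored and this alone takes $N_r>T$ pulls. So
Line~\ref{line:last} is reached within the horizon with probability at most
$2Te^{-2B\lambda}+B^{-3B}\le2T^{-6}+T^{-3}\le1/T$, and it adds at most $1$ to the regret.
\end{proof}

The hard instance proposed by \citet{LPSY18} for their conjecture has positive gaps
$\Delta_i=i/K$. The conjectured lower bound on it is $\Omega(K\log^2K\log T/\log\log K)$, whereas
Theorem~\ref{thm:improved} gives regret $O(K\log K\log T)$.

\section{Unknown Horizon $T$}\label{sec:unknown}

We finish by repeatedly squaring a guess for the horizon, following \citet{AO10}.

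\begin{theorem}\label{thm:unknown}
The guarantees of Theorems~\ref{thm:simple} and~\ref{thm:improved} can be achieved without
knowing $T$. In particular, Theorems~\ref{thm:main} and~\ref{thm:opt} hold.
\end{theorem}

\begin{proof}
Both regret bounds have the form $H\log T$, where $H$ does not depend on $T$. For
$\ell=0,1,2,\dots$, run the algorithm from scratch for $T_\ell=2^{2^\ell}$ steps with horizon
$T_\ell$. The last run begun by time $T$ has $T_\ell\le T^2$, so $O(1)$ words still suffice.
Cutting that run short cannot increase its regret. Since $\log T_\ell$ doubles with $\ell$, the
total regret is at most $H\sum_\ell\log T_\ell\le4H\log T$. Finally,
$\log(2\Delta_i/\Delta)\ge1$, so Theorem~\ref{thm:opt} gives Theorem~\ref{thm:main} on instances
with ties as well.
\end{proof}

\section{Conclusion}

With a unique best arm, the constant-space regret bound follows from one observation: the time
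needed to fall below a target measures an arm's distance from that target. Steering the target
toward the second largest mean then makes exploration end by itself. With screening at low
confidence and one confirmation per group, exploration does not have to end at all. This handles
ties, and shows that the regret bound of UCB is attainable in $O(1)$ words up to a constant
factor.

\appendix

\section{Discussion of Ties for the Best Arm}\label{app:ties}

We show that the algorithm of \citet{LPSY18} needs a unique best arm, so that
Section~\ref{sec:simple} assumes no more than their proof does. Take three arms with constant
rewards $1$, $1$ and $0$. Then $\Delta=\Delta_3=1$, and Theorem~\ref{thm:main} asks for regret
$O(\log T)$.

Their Algorithm~1 stops exploring before the horizon only if its two largest empirical means are
separated, which never happens here. Its round $r$ takes $O(4^r\log T)$ pulls, so
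$\Omega(\log T)$ rounds are completed. In each round it plays arm $3$ until the cap is reached
or the confidence radius $\sqrt{\ln(T^3)/(2n)}$ is below a number that is at most $1$. Either
event takes $\Omega(\log T)$ pulls, so the regret is $\Omega(\log^2T)$. Our
Algorithm~\ref{alg:simple} has the same limitation, while Algorithm~\ref{alg:improved} has regret
$O(\log T)$ on this instance.

\end{document}
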